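# Jump-constrained least absolute values estimation on a fixed grid: all numbers of jumps in near-linear time

Claude

*Autonomous unpublished manuscript*

We consider the best least absolute values approximation of a scalar or circle-valued signal of length $N$ by a signal with at most $J$ jumps. For data on a fixed finite grid with bounded integer weights, the jump-penalized (Potts) problem is solvable in linear time, whereas the known exact solvers for the constrained problem take time of order $NJ$ in the worst case. In this setting, we compute the optimal errors for all $J$ exactly and deterministically in time $N\log^{\mathcal O(1)}N$. A minimizer for any $J$ can then be read off in time $\mathcal O((J+1)\log N)$. The running time remains near-linear in probability for unweighted, independent integer data with tails as heavy as those of the Cauchy distribution. For a fixed grid and bounded integer weights, we also compute the entire regularization path of the Potts problem in time $\mathcal O(N)$. Finally, we show that with polynomially large weights, the problem for all $J$ has the same complexity exponent as min-plus convolution, already for data with three values.

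Keywords: circle-valued data; jump sparsity; least absolute deviation; min-plus convolution; Potts estimator; quantized data.

## 1. Introduction

Many long time series are recorded with few distinct values and are best summarized by a step function. Examples are digitized ion channel currents, and wind directions reported in whole degrees. When outliers are present, it is natural to measure the fit by absolute deviations.

Let $X$ be the real line or the circle $\mathbb T$, with the usual distance or the arc length distance $d$. For data $y\in X^N$ and positive weights $w$, the *$J$-jump sparsity problem* is

$$\epsilon_J=\min_{x\in X^N,\ \|\nabla x\|_0\le J}\ \sum_{n=1}^N w_n\,d(x_n,y_n),\tag{$\mathcal P_J$}$$

where $\|\nabla x\|_0$ counts the indices $n$ with $x_n\ne x_{n+1}$. Its penalized counterpart is the *Potts problem*

$$\phi(\gamma)=\min_{x\in X^N}\ \gamma\|\nabla x\|_0+\sum_{n=1}^N w_n\,d(x_n,y_n)=\min_J\ (\gamma J+\epsilon_J),\qquad\gamma>0.\tag{$\mathcal P_\gamma$}$$

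The sequence $(\epsilon_J)$ records the complete tradeoff between parsimony and fit. It allows us to optimize any selection criterion that is increasing in the number of jumps and in the error, and to find the sparsest signal within a prescribed error. The Potts problem sees only the convex envelope of this sequence.

We call the problem *quantized* if the weights are integers and the data lie in $\mathbb Z$ or on an equispaced grid of $\mathbb T$. Distances are then measured in grid units. We write $K$ for the number of distinct data values. Note that $\epsilon_0$ is the total absolute deviation of the data from a median.

### 1.1 *Prior and related work*

Dynamic programming for $(\mathcal P_J)$ goes back to Bellman (1961) and uses $\mathcal O(N^2J)$ steps. Functional pruning (Rigaill, 2015) is often much faster, but it still processes $NJ$ states. Quadratic or nearly quadratic solvers for the scalar problem $(\mathcal P_\gamma)$ were given by Friedrich *et al.* (2008) and Weinmann *et al.* (2015).

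Our starting point is the work of Storath *et al.* (2017). They solve $(\mathcal P_\gamma)$ on the line and on the circle in time $\mathcal O(KN)$, and $(\mathcal P_J)$ in time $\mathcal O(KNJ)$. For all $J$, and likewise for all $\gamma$, they need time $\mathcal O(KN\|\nabla y\|_0)$. For noisy data on a fixed grid, one penalized estimate thus takes linear time, while the complete tradeoff takes quadratic time.

Faster exact methods are known in special cases. For sorted data, the segment costs have the Monge property and $(\epsilon_J)$ is convex; see Aggarwal *et al.* (1994), Grønlund *et al.* (2017) and Chi & Lian (2026). For two-valued data, the problem is essentially that of maximum-scoring segment sets, which has a greedy solution (Csűrös, 2004). Approximation schemes for general data were given by Guha *et al.* (2006) and Tatti (2019). The Potts path can be traced with a constant number of solver calls per linear piece of $\phi$ (Haynes *et al.*, 2017).

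We rely on ideas from the study of the min-plus convolution
$$(\alpha\oplus\beta)(k)=\min_{i+j=k}\big(\alpha(i)+\beta(j)\big);$$
see Cygan *et al.* (2019). Organizing a dynamic program as a balanced recursion of such convolutions is a known device (Eiben *et al.*, 2021). Combined with the algorithm of Chi *et al.* (2022) for bounded monotone sequences, it would give a running time of about $N^{3/2}$ on a fixed grid.

The closest technical predecessor is the work of Bringmann & Cassis (2023), which follows Bateni *et al.* (2018). They convolve integer sequences of length $n$ that lie within $\Delta$ of convex sequences in time $n\Delta$, up to logarithmic factors. This result does not by itself solve our problem, because $(\epsilon_J)$ can be at distance of order $N$ from every convex sequence. Three equally long runs with values $0,1,0$ are an example.

### 1.2 *Contributions*

The symbol $\tilde{\mathcal O}$ hides factors that are polylogarithmic in the size of the input and in its largest number. We let $\omega\in[2,3]$ be any exponent such that two $K\times K$ matrices of $b$-bit integers can be multiplied in time $\tilde{\mathcal O}(K^\omega b)$. With fast integer multiplication, the schoolbook method gives $\omega=3$, and the method of Coppersmith & Winograd (1990) gives $\omega=2.38$.

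(i) Our main result is a deterministic algorithm that solves the quantized problem $(\mathcal P_J)$ exactly for all $J$ in time
$$\tilde{\mathcal O}\big(K^\omega(N+\epsilon_0)\big).$$
This is near-linear for a fixed finite grid and bounded weights. To our knowledge, no near-linear worst-case bound was known even for one arbitrary $J$ and unweighted data with three values. The key is that the deviation from convexity at $J$ jumps is $\mathcal O(\epsilon_0/J)$. Hence the product of length and deviation is $\mathcal O(\epsilon_0)$ on every dyadic range of $J$.

(ii) For unweighted, independent integer data with tails of order $1/t$, we show that $K$ can be replaced by $\mathcal O(\log^2N)$. The solver then takes near-linear time with probability tending to one.

(iii) We compute the Potts path in $\mathcal O(K^3N\log N)$ operations for arbitrary weights. For a fixed finite grid and bounded integer weights, the time is $\mathcal O(N)$.

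(iv) We show that weighted signals with three values encode arbitrary min-plus convolutions. The dependence on the weights in (i) can therefore be made polylogarithmic only if min-plus convolution has a near-linear algorithm.

Our bounds depend more strongly on $K$ than those of Storath *et al.* (2017). They are improvements for signals that are long compared with the size of the grid. We claim no improvement when $K$ is of order $N$.

### 1.3 *Outline of the article*

Section 2 sets up a recursion for $(\mathcal P_J)$ and bounds its deviation from convexity. Section 3 contains the main algorithm. The Potts path is treated in Section 4, and the role of the weights in Section 5.

## 2. Structure of the $J$-jump sparsity problem

### 2.1 *Reduction to finitely many labels*

Let $V$ be the set of data values. Between two consecutive elements of $V$, on the line or on the circle, every function $d(\cdot,y_n)$ is concave. On the line, these functions also increase as we move away from the range of the data. Hence every segment has a weighted median among its own data values; this is the vertex optimality argument of Hakimi (1964). As in Storath *et al.* (2017), we may therefore restrict both problems to $x\in V^N$.

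From now on, we use only the losses $\ell_n(v)=w_nd(v,y_n)$ for $v\in V$. Except in Section 3.3, our algorithms work for any set $V$ of $K$ labels and any losses $\ell_n\ge0$, normalized by $\min_v\ell_n(v)=0$. For quantized problems, the losses are integers. We assume that sums of losses fit into a constant number of machine words.

We fix a best constant label $v^*$. For an interval $I$ of indices, we put
$$M_I=\sum_{n\in I}\ell_n(v^*).$$
For pairwise disjoint intervals, the numbers $M_I$ sum to at most $\epsilon_0$.

### 2.2 *A recursion on intervals*

We write $(l,r]=\{l+1,\dots,r\}$. Starting from $(0,N]$, we split each interval $I=(l,r]$ of length at least two at $m=\lfloor(l+r)/2\rfloor$ into $I'=(l,m]$ and $I''=(m,r]$. This gives a binary tree of depth $\mathcal O(\log N)$.

Each position $m=0,\dots,N$ carries a set of labels $V_m\subseteq V$. We call these sets *admissible* if the following conditions hold.

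- **(A1)** The set $V_m$ contains $v^*$. For every interval containing the index $\max(m,1)$, it also contains a best constant label for that interval.
- **(A2)** If $m$ splits the node $(l,r]$, then $V_m\supseteq V_l\cup V_r$.

We put $\kappa=\max_m|V_m|$. The choice $V_m=V$, with $\kappa=K$, is always admissible. Smaller sets are needed only in Section 3.3.

For a node $I=(l,r]$ and labels $a\in V_l$, $b\in V_r$, we define the table

$$T^I_{ab}(j)=\min\Big\{\sum_{n\in I}\ell_n(x_n):\ x\in V^I,\ (a,x_{l+1},\dots,x_r,b)\text{ has at most }j\text{ jumps}\Big\},$$

where $\min\emptyset=\infty$. The boundary labels $a$ and $b$ incur no loss. The entries vanish for $j\ge|I|+1$. For a leaf $I=\{n\}$, we have

$$T^I_{ab}(0)=\begin{cases}\ell_n(a),&a=b,\\ \infty,&a\ne b,\end{cases}\qquad T^I_{ab}(1)=\min\{\ell_n(a),\ell_n(b)\}.\tag{1}$$

**Lemma 1** For admissible label sets, every inner node $I$ with split point $m$ satisfies

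$$T^I_{ab}=\min_{c\in V_m}\ T^{I'}_{ac}\oplus T^{I''}_{cb}.\tag{2}$$

Moreover, $\epsilon_J=\min_{a\in V_0,\,b\in V_N}T^{(0,N]}_{ab}(J)$.

All proofs are collected in the Appendix. We abbreviate the right-hand side of (2) by $(T^{I'}\otimes T^{I''})_{ab}$. Evaluating it directly takes time quadratic in $|I|$.

### 2.3 *Deviation from convexity*

Two signals can be spliced so that both their errors and their numbers of jumps are interpolated, up to one additional jump. The proof is a cyclic averaging argument of the kind used by Berger *et al.* (2011) to patch Lagrangian solutions of budgeted matching problems.

**Lemma 2** Let $I$ be an interval, and write $E(x)=\sum_{n\in I}\ell_n(x_n)$. Let $0\le j<k<j'\le|I|-1$, and let $x,x'\in V^I$ have at most $j$ and $j'$ jumps, respectively. Then there is $x''\in V^I$ with at most $k+1$ jumps and
$$E(x'')\le\frac{j'-k}{j'-j}\,E(x)+\frac{k-j}{j'-j}\,E(x').$$

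Let $h_I$ be the greatest convex minorant on $\mathbb N_0$ of the sequence $j\mapsto\min_{a,b}T^I_{ab}(j)$. Given the table, it is computed in time $\mathcal O(\kappa^2|I|)$ by a convex hull scan. The next statement shows that the minorants of the two children predict all entries of the parent. The error bound of this prediction decreases with the number of jumps.

**Proposition 3** Let the label sets be admissible, let $I$ be an inner node, and let $H=h_{I'}\oplus h_{I''}$. For all boundary labels $a,b$ and all $k\ge2$,
$$H(k)\le T^I_{ab}(k)\le H(k)+\frac{6M_I}{k}.\tag{3}$$

## 3. Efficient computation for all numbers of jumps

### 3.1 *Products of nearly convex tables*

We need a matrix version of the convolution algorithm of Bringmann & Cassis (2023), in which closeness to convexity is required only of the desired outputs. The covering by dyadic squares in the proof is theirs. Within each square, we replace their sparse sumset computation by a computation modulo a small number. This allows us to treat all labels in one matrix product, using the classical encoding of costs as exponents (Alon *et al.*, 1997).

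**Proposition 4** Let $s$ be a power of two, and let $\Delta\ge1$ be an integer. Let $p,q$ be convex rational sequences on $\{0,\dots,s-1\}$, and put $H=p\oplus q$. Let $F,G$ be $\kappa\times\kappa$ tables of sequences on the same domain, with values in $\mathbb Z\cup\{\infty\}$, such that $F_{ac}\ge p$ and $G_{cb}\ge q$ for all $a,b,c$. Then all entries satisfying
$$(F\otimes G)_{ab}(k)\le H(k)+\Delta$$
can be computed deterministically in total time $\tilde{\mathcal O}(\kappa^\omega s\Delta)$.

### 3.2 *Complete solver*

We apply Proposition 4 once for each dyadic range $s/2\le k<s$. These outputs depend only on the first $s$ entries of the children. By (3), a tolerance of about $12M_I/s$ suffices for them. The procedure is stated in Algorithm 1.

**Algorithm 1:** Solver for $(\mathcal P_J)$ for all $J$

```
Input:  integer losses; admissible label sets V_0, ..., V_N
Output: the errors eps_0, ..., eps_{N-1} and the tables T^I

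for each node I, children before parents, do
    if I is a leaf then
        fill T^I by (1)
    else
        compute T^I_ab(0) and T^I_ab(1) by (2), using only c = a and c = b
        for s = 4, 8, 16, ... while s/2 <= |I| + 1 do
            Delta <- 1 + floor(12 M_I / s)
            apply Proposition 4 to the first s entries of
                F = T^I', G = T^I'', p = h_I', q = h_I''
            store the entries T^I_ab(k) with s/2 <= k < s
        end
    end
    compute the convex minorant h_I
end
for each J, store eps_J = min_ab T^(0,N]_ab(J) and a minimizing pair (a,b)
```

**Theorem 5** For integer losses and admissible label sets of size at most $\kappa$, Algorithm 1 computes $\epsilon_0,\dots,\epsilon_{N-1}$ exactly in time
$$\tilde{\mathcal O}\big(\kappa^\omega(N+\epsilon_0)\big).$$
Its tables occupy $\mathcal O(\kappa^2N\log N)$ words. For any $J$, they yield the jump positions and levels of a global minimizer of $(\mathcal P_J)$ in time $\mathcal O(\kappa(J+1)\log N)$.

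In particular, for scalar or circle-valued data on a fixed finite grid with bounded integer weights, Algorithm 1 takes time $N\log^{\mathcal O(1)}N$.

**Remark 1** The theorem uses no property of the losses other than integrality. It also applies to truncated absolute deviations, to the 0–1 loss for categorical data, and to squared deviations when the levels are restricted to the grid. It does not cover least squares fitting with unrestricted levels.

### 3.3 *Algorithmic complexity for heavy-tailed noise*

Heavy tails are a main reason to use absolute deviations, but they produce many distinct values. For rounded Cauchy noise, $K$ is of order $\sqrt N$. However, an extreme value is typically a median only of short segments near its own position, so it can be left out of most label sets.

Consider integer data with unit weights. For an integer $\rho\ge1$, call the index $n$ *far* if $|y_n-v^*|>\rho$. Call $\rho$ *good* if, in every interval of more than $\rho$ indices, fewer than half are far. We take the first good number among $\rho=1,2,4,\dots$ and put

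$$W_m=\{v\in V:|v-v^*|\le\rho\}\cup\{y_n:|n-m|\le\rho\}.$$

We then define, from the root downwards,

$$V_0=W_0,\qquad V_N=W_N,\qquad V_m=W_m\cup V_l\cup V_r\quad\text{if $m$ splits $(l,r]$.}\tag{4}$$

**Theorem 6** For $y\in\mathbb Z^N$ with unit weights, the sets (4) are admissible, so Algorithm 1 with these sets is exact. Suppose in addition that the $y_n$ are independent and that, for a constant $C\ge1$,
$$P(|y_n|\ge t)\le C/t\qquad\text{for all }n\text{ and all }t\ge1.$$
Then, with probability tending to one as $N\to\infty$, we have $\kappa=\mathcal O(\log^2N)$ and the total running time is $N\log^{\mathcal O(1)}N$.

The hypothesis covers any uniformly bounded ground truth, with any number of jumps, that is corrupted by independent Gaussian, Laplacian or Cauchy noise of fixed scale and then rounded.

## 4. The Potts problem for all parameters

The function $\phi$ can be read off from $(\epsilon_J)$. It is faster, however, to discard the non-convex information at every node. For $\gamma>0$, put
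$$\phi^I_{ab}(\gamma)=\min_j\big(\gamma j+T^I_{ab}(j)\big).$$
Lemma 1 gives

$$\phi^I_{ab}=\min_{c\in V_m}\big(\phi^{I'}_{ac}+\phi^{I''}_{cb}\big),\qquad \phi=\min_{a,b}\phi^{(0,N]}_{ab}.\tag{5}$$

We store each of these concave functions as the list of its linear pieces. Such parametric recursions are known for graphs of bounded treewidth (Fernández-Baca & Slutzki, 1994). For bounded integer losses, the lists have only $\mathcal O(|I|^{2/3})$ entries, by the counting argument used in parametric sequence alignment (Gusfield *et al.*, 1994). The work then decreases geometrically towards the root.

**Theorem 7** Given admissible label sets of size at most $\kappa$, all linear pieces of $\phi$ can be computed in $\mathcal O(\kappa^3N\log N)$ arithmetic operations for arbitrary real losses. If the losses are integers in $[0,R]$, then $\mathcal O(\kappa^3N\log(R+2))$ operations suffice. Afterwards, a minimizer of $(\mathcal P_\gamma)$ for any $\gamma>0$ is obtained in $\mathcal O(\kappa N)$ operations.

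Each piece gives an interval of parameters together with the optimal number of jumps and the optimal error. For a fixed finite grid and bounded integer weights, the whole path thus has the same linear complexity as a single Potts estimate.

## 5. The role of the weights

The first bound of Theorem 7 does not depend on the size of the weights, whereas the bound of Theorem 5 does. The reason is that, up to a linear term, the errors of a signal with three values can be an arbitrary min-plus convolution.

**Lemma 8** Let $n,U\ge1$, and let $\alpha,\beta:\{0,\dots,n\}\to\{0,\dots,U\}$. In time $\mathcal O(n)$, one can construct data $y\in\{-1,0,1\}^{4n+4}$, positive integer weights with sum $\mathcal O(nU)$, and an integer $C$ such that
$$\epsilon_{k+3}=C-5Uk+(\alpha\oplus\beta)(k),\qquad k=0,\dots,n.\tag{6}$$
The same errors arise from an unweighted signal of length $\mathcal O(nU)$ with values in $\{-1,0,1\}$.

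The construction also applies to three consecutive points of a circular grid with at least four angles. Taking $U=1$ shows that any algorithm which computes all $\epsilon_J$ for unweighted three-valued signals also computes Boolean convolutions. This explains the use of fast multiplication in Algorithm 1.

**Theorem 9** Let $1<\theta\le2$. The following statements are equivalent, where each is required to hold for every fixed $c$.

(a) The min-plus convolution of two integer sequences of length $n$ with entries in $[0,n^c]$ can be computed in time $\mathcal O(n^\theta)$.

(b) For data in $\{-1,0,1\}^N$ with integer weights at most $N^c$, all $\epsilon_J$ can be computed in time $\mathcal O(N^\theta)$.

(c) For $K$ labels with integer losses at most $N^c$, all $\epsilon_J$ can be computed in time $\mathcal O(K^3N^\theta)$.

For randomized algorithms, the equivalence holds up to a logarithmic factor for error reduction. Statement (a) is now known for some $\theta<2$, allowing randomization. This follows from the 3SUM algorithm of Alman & Vassilevska Williams (2026) and the reductions in Cygan *et al.* (2019); see Chan *et al.* (2026). Consequently, (c) holds with an exponent $2-\delta$ for some $\delta>0$. Table 1 collects our bounds.

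**Table 1** *Running times of the proposed methods. For both tasks, the bound of Storath et al. (2017) is $\mathcal O(KN^2)$ when the data have of order $N$ jumps.*

| Setting | All $\gamma$ | All $J$ |
|---|---|---|
| Fixed finite grid, bounded integer weights | $\mathcal O(N)$ | $\tilde{\mathcal O}(N)$ |
| Random data as in Theorem 6 | $\tilde{\mathcal O}(N)$ in probability | $\tilde{\mathcal O}(N)$ in probability |
| $K$ labels, integer losses | $\mathcal O(K^3N\log N)$ | $\tilde{\mathcal O}(K^\omega(N+\epsilon_0))$ |
| $K$ labels, polynomially bounded integer losses | $\mathcal O(K^3N\log N)$ | $\mathcal O(K^3N^{2-\delta})$, randomized |

## 6. Conclusion

For scalar or circle-valued data on a fixed finite grid with bounded integer weights, the complete tradeoff between jumps and absolute error costs only a polylogarithmic factor more than one Potts estimate. Its convex envelope costs only a constant factor more. With polynomially large weights and a fixed grid, the envelope is still computable in near-linear time, while the complete tradeoff is as hard as min-plus convolution.

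These results are asymptotic, and we have not tested the algorithms numerically. The main open question is how far the dependence on the number of labels can be reduced.

## Appendix. Proofs

We use the following standard fact. If $p$ and $q$ are convex sequences, then the increments of $p\oplus q$ are obtained by merging the sorted increments of $p$ and $q$. Thus $p\oplus q$ is convex and computable in linear time. The merge also gives minimizing pairs $(i_k,j_k)$ with $i_k+j_k=k$ and $i_{k+1}-i_k\in\{0,1\}$.

*Proof of Lemma 1.* Let $x'\in V^{I'}$, $x''\in V^{I''}$ and $c\in V_m$. The sequence $(a,x',x'',b)$ has at most as many jumps as $(a,x',c)$ and $(c,x'',b)$ together. This gives "$\le$" in (2).

Conversely, let $x$ attain a finite entry $T^I_{ab}(k)$. Consider the maximal constant run of $(a,x,b)$ that contains $x_m$. If it contains one of the two boundary entries, then $x_m\in\{a,b\}\subseteq V_m$ by (A2). Otherwise, (A1) lets us replace the label of this run by a best constant label in $V_m$. This increases neither the error nor the number of jumps. We may thus assume that $c=x_m$ lies in $V_m$. The jumps of $(a,x,b)$ then split exactly into those of $(a,x|_{I'},c)$ and those of $(c,x|_{I''},b)$. This gives "$\ge$".

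Every entry $T_{ab}^{(0,N]}(J)$ is at least $\epsilon_J$. For equality, take a minimizer $x$ of $(\mathcal P_J)$. If it is constant, we may take its label to be $v^*$. Otherwise, we relabel its first and last runs by (A1). In both cases $x_1\in V_0$ and $x_N\in V_N$, and we choose $a=x_1$ and $b=x_N$. □

*Proof of Lemma 2.* Let $I=\{1,\dots,n\}$, and say that a signal jumps at $t$ if its entries $t$ and $t+1$ differ. Choose sets $Q,Q'\subseteq\{1,\dots,n-1\}$ of sizes exactly $j$ and $j'$ that contain the jumps of $x$ and $x'$, respectively. Put $D=j'-j$ and $r=k-j$.

The function $t\mapsto|Q'\cap[1,t]|-|Q\cap[1,t]|$ goes from $0$ to $D$ in steps of size at most one. For $1\le i<D$, let $t_i$ be the first time it equals $i$. Then $t_i\in Q'$. Put $t_0=0$ and $t_D=n$. The $D$ blocks $(t_{i-1},t_i]$ partition $I$, and each of them contains exactly one more element of $Q'$ than of $Q$.

Let $S$ be a union of $r$ cyclically consecutive blocks. Define $x^S$ to be $x'$ on $S$ and $x$ elsewhere. Read from left to right, $x^S$ switches at most once from $x'$ to $x$, and at most once from $x$ to $x'$. A switch of the first kind occurs at some $t_i\in Q'\cap S$. Hence all jumps of $x^S$, with at most one exception, lie in $(Q'\cap S)\cup(Q\setminus S)$. This set has $j+r=k$ elements.

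There are $D$ choices of $S$, and every block belongs to $r$ of them. The average of $E(x^S)$ is therefore $(1-r/D)E(x)+(r/D)E(x')$. We take a choice whose error is at most this average. □

*Proof of Proposition 3.* We first show that every node $A$ satisfies

$$h_A(j)\le T^A_{ab}(j),\qquad T^A_{ab}(j+3)\le h_A(j)\qquad(j\ge0).\tag{A.1}$$

The first inequality holds by definition. For the second, let $e(j)$ be the least error on $A$ of a signal with at most $j$ jumps, without boundary labels. Let $\check e$ be the greatest convex minorant of $e$. Since $e\le T^A_{ab}$ for all $a,b$, we have $\check e\le h_A$.

The sequence $e$ is non-increasing and vanishes from $|A|-1$ on. Thus either $\check e(j)=e(j)$, or $\check e(j)$ is the linear interpolation of $e(j_0)$ and $e(j_1)$ for some $j_0<j<j_1\le|A|-1$. By monotonicity in the first case and by Lemma 2 in the second, $e(j+1)\le\check e(j)$. Attaching boundary labels adds at most two jumps. Hence
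$$T^A_{ab}(j+3)\le e(j+1)\le\check e(j)\le h_A(j),$$
which proves (A.1).

The lower bound in (3) follows from (2) and (A.1). For the upper bound, note that $H$ is convex and nonnegative. Since $v^*$ belongs to all label sets, $H(0)\le M_{I'}+M_{I''}=M_I$.

If $2\le k\le6$, the constant signal $v^*$ gives $T^I_{ab}(k)\le M_I\le H(k)+6M_I/k$.

If $k>6$, choose $i+j=k-6$ with $H(k-6)=h_{I'}(i)+h_{I''}(j)$. For any $c\in V_m$, (2) and (A.1) give
$$T^I_{ab}(k)\le T^{I'}_{ac}(i+3)+T^{I''}_{cb}(j+3)\le H(k-6).$$
By convexity,
$$H(k-6)\le\frac6kH(0)+\Big(1-\frac6k\Big)H(k)\le H(k)+\frac{6M_I}k.\qquad\square$$

*Proof of Proposition 4.* Put $\lambda(i,j)=p(i)+q(j)-H(i+j)\ge0$. Call a pair $(i,j)$ *relevant* if $\lambda(i,j)\le\Delta$. Call an entry $F_{ac}(i)$ *active* if it is at most $p(i)+\Delta$, and define active entries of $G$ in the same way with $q$. For $k=i+j$, we have

$$F_{ac}(i)+G_{cb}(j)-H(k)=\big(F_{ac}(i)-p(i)\big)+\big(G_{cb}(j)-q(j)\big)+\lambda(i,j).\tag{A.2}$$

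All three terms on the right are nonnegative. Every required output is therefore attained by two active entries at a relevant pair. It suffices to minimize over all such combinations.

*Covering the relevant pairs.* Since $\lambda(i_k,j_k)=0$, the irrelevant pairs form the two sets
$$\Omega^+=\{(i,j):\lambda(i,j)>\Delta,\ i>i_{i+j}\},\qquad\Omega^-=\{(i,j):\lambda(i,j)>\Delta,\ i<i_{i+j}\}.$$
We claim that, within the grid $\{0,\dots,s-1\}^2$, the set $\Omega^+$ is closed under increasing $i$ and under decreasing $j$. Let $(i,j)\in\Omega^+$ and $k=i+j$, so that $i>i_k$ and $j<j_k$. Whenever the respective neighbor of $(i,j)$ lies in the grid, convexity gives
$$H(k+1)-H(k)\le p(i_k+1)-p(i_k)\le p(i+1)-p(i),$$
$$H(k)-H(k-1)\ge q(j_k)-q(j_k-1)\ge q(j)-q(j-1).$$
Thus $\lambda(i+1,j)\ge\lambda(i,j)$ and $\lambda(i,j-1)\ge\lambda(i,j)$. We also have $i+1>i_{k+1}$ and $i>i_{k-1}$. This proves the claim. The symmetric statement holds for $\Omega^-$.

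We process the grid recursively. A square is discarded if it is contained in $\Omega^+$ or in $\Omega^-$. It is kept if it meets neither set. Otherwise it is split into four equal squares. By the claim, these tests only require inspecting the corners. The kept squares partition the relevant pairs.

The dyadic squares of side $t$ lie on fewer than $2s/t$ antidiagonals. If one of them meets $\Omega^+$, then all squares on its antidiagonal with larger first coordinates are contained in $\Omega^+$. So each antidiagonal has at most one square that meets $\Omega^+$ without being contained in it, and likewise for $\Omega^-$. Consequently, $\mathcal O(s/t)$ squares of side $t$ are split, and $\mathcal O(s/t)$ are visited. The side lengths of the kept squares sum to $\mathcal O(s\log(2s))$.

*Processing a kept square.* Let the square have side $t$ and smallest coordinates $(i^0,j^0)$. Put $B=3\Delta+1$, and form the polynomial matrices
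$$\hat F_{ac}=\sum_i u^{i-i^0}z^{F_{ac}(i)\bmod B},\qquad\hat G_{cb}=\sum_j u^{j-j^0}z^{G_{cb}(j)\bmod B},$$
where the sums run over the active entries in the index ranges of the square.

All coefficients are nonnegative, so there is no cancellation in $\hat F\hat G$. For each $a,b,k$, the monomials of $(\hat F\hat G)_{ab}$ of degree $k-i^0-j^0$ in $u$ therefore give exactly the residues modulo $B$ of the active sums $F_{ac}(i)+G_{cb}(j)$ with $i+j=k$ in the square. By (A.2), each such sum is an integer in $[H(k),H(k)+3\Delta]$. It is thus determined by its residue, and we can recover the least sum.

The product has degree less than $2t$ in $u$ and less than $2B$ in $z$, and its coefficients are at most $\kappa t$. We substitute $u=z^{2B}$, and then replace $z$ by the least power of two exceeding $\kappa t$. The coefficients become the digits of a product of two $\kappa\times\kappa$ integer matrices, whose entries have $\mathcal O(t\Delta\log(2\kappa t))$ bits. Forming, multiplying and decoding these matrices takes time $\tilde{\mathcal O}(\kappa^\omega t\Delta)$.

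Taking minima over all kept squares gives the required entries in total time $\tilde{\mathcal O}(\kappa^\omega s\Delta)$. □

*Proof of Theorem 5.* We argue by induction over the tree. The leaves are correct by (1). Let $I$ be an inner node.

For $k\le1$, one of the two jump budgets in each term of (2) is zero. A finite term therefore has $c\in\{a,b\}$. These entries are computed correctly in time $\mathcal O(\kappa^2)$.

Every $k$ with $2\le k\le|I|+1$ lies in one of the ranges $s/2\le k<s$. Truncating the children to their first $s$ entries changes neither $H(k)$ nor the right-hand side of (2) at $k$. Proposition 3 gives
$$T^I_{ab}(k)\le H(k)+12M_I/s\le H(k)+\Delta.$$
After padding the tables to size $\kappa\times\kappa$ with infinite entries, Proposition 4 thus returns the correct value.

Each call satisfies $s\Delta\le s+12M_I=\mathcal O(|I|+M_I)$, and there are $\mathcal O(\log N)$ calls per node. The node $I$ therefore costs $\tilde{\mathcal O}(\kappa^\omega(|I|+M_I))$. On each level of the tree, the lengths $|I|$ sum to at most $N$, and the numbers $M_I$ sum to at most $\epsilon_0$. This proves the time bound. The tables on one level occupy $\mathcal O(\kappa^2N)$ words.

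To recover a minimizer, we start at the root with budget $J$ and the stored pair $(a,b)$. A node with budget zero is constant and needs no further descent. At an inner node with budget $k\ge1$, we find a minimizing label $c$ and a minimizing split of the budget in (2) in time $\mathcal O(\kappa k)$. At a leaf, we choose $a$, $b$ or a label of zero loss, according to the budget. The budgets on each level sum to at most $J$. The total time, including the merging of adjacent runs with equal labels, is $\mathcal O(\kappa(J+1)\log N)$.

For a fixed finite grid and bounded weights, we take $V_m=V$. Then $\kappa=\mathcal O(1)$ and $\epsilon_0=\mathcal O(N)$. □

*Proof of Theorem 6.* To test whether $\rho$ is good, assign $+1$ to the far indices and $-1$ to the others. We need to know whether every interval longer than $\rho$ has a negative sum. Prefix sums and running minima decide this in time $\mathcal O(N)$. Every $\rho\ge N$ is good, so the search takes time $\mathcal O(N\log N)$.

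Consider an interval containing $\max(m,1)$, and choose a median among its data values. If the interval has length at most $\rho$, this median belongs to the second set in the definition of $W_m$. Otherwise, more than half of its values lie in $[v^*-\rho,v^*+\rho]$, and the median belongs to the first set. Also $v^*\in W_m$. This proves (A1), and (A2) holds by construction.

By induction, $V_m$ is contained in the union of $W_0$, $W_N$, $W_m$ and the sets $W_{m'}$, where $m'$ runs through the split points of the ancestors of the node split at $m$. Each of these sets has at most $4\rho+2$ elements. Hence $\kappa=\mathcal O(\rho\log N)$, and all label sets are constructed in time $\tilde{\mathcal O}(\rho N)$.

Now assume the tail bound, and put $t_0=\lceil4C\rceil$. Then $P(|y_n|\ge t_0)\le1/4$. By Hoeffding's inequality, the probability that at least half of the values in a given interval of length $L$ satisfy $|y_n|\ge t_0$ is at most $e^{-L/8}$. By a union bound, with probability at least $1-1/N$ this happens in no interval longer than $24\ln N$.

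On this event, $|v^*|<t_0$ for large $N$. If $\rho\ge2t_0$, every far index then satisfies $|y_n|\ge t_0$. Thus every $\rho\ge\max(2t_0,24\ln N)$ is good, which gives $\rho=\mathcal O(\log N)$ and $\kappa=\mathcal O(\log^2N)$.

It remains to bound $\epsilon_0$. We have $P(\max_n|y_n|\ge N^2)\le C/N$ and
$$\mathbb E\min(|y_n|,N^2)\le\sum_{t=1}^{N^2}\frac Ct\le C(1+2\ln N).$$
By Markov's inequality, with probability tending to one, all losses are at most $2N^2$ and $\epsilon_0\le\sum_n|y_n|\le N\ln^2N$. Theorem 5 completes the proof. □

*Proof of Theorem 7.* The sum of two concave piecewise linear functions is computed by merging their breakpoints. Their minimum is computed by merging their lines in the order of slope and removing the redundant ones with a stack. Both operations take time linear in the number of pieces.

We evaluate (5) at a node $I$ by $\mathcal O(\kappa^3)$ such operations. Every function that occurs is a lower envelope of lines $\gamma j+e$ with $j\in\{0,\dots,|I|+2\}$. It therefore has $\mathcal O(|I|)$ pieces, which proves the first bound.

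If the losses are integers in $[0,R]$, then the intercepts $e$ are integers in $[0,R|I|]$. Suppose that such an envelope has $t\ge1$ breakpoints in $(0,\infty)$. At each breakpoint, the slope drops by a positive integer $f$ and the intercept rises by a positive integer $g$. The breakpoint is $g/f$, so the pairs $(f,g)$ are distinct.

The numbers $f$ sum to at most $A=|I|+2$, and the numbers $g$ sum to at most $S=R|I|$. Hence at least $t/3$ of the pairs satisfy both $f\le3A/t$ and $g\le3S/t$. There are at most $9AS/t^2$ such pairs of positive integers. It follows that $t\le3(AS)^{1/3}$.

A level whose nodes have length of order $2^i$ thus costs
$$\mathcal O\Big(\kappa^3N\min\big\{1,((R+1)/2^i)^{1/3}\big\}\Big).$$
The sum over $i$ is $\mathcal O(\kappa^3N\log(R+2))$.

We store a minimizing pair $(a,b)$ with each piece of $\phi$. Given $\gamma$, we descend the tree and find a minimizing label $c$ in (5) at each inner node. With binary search in the stored lists, this costs $\mathcal O(\kappa\log|I|)$ per node, and hence $\mathcal O(\kappa N)$ in total. At each leaf, we choose the best of $a$, $b$ and a label of zero loss. □

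*Proof of Lemma 8.* We first encode $\alpha$. Put $\sigma_i=(-1)^i$ and consider the signal
$$(0,\ \sigma_1,\ 0,\ \sigma_2,\ 0,\ \dots,\ \sigma_n,\ 0,\ \sigma_{n+1})$$
of length $2n+2$. We call the first entry *site* $0$, and the entry $\sigma_i$ *site* $i$. The other $n$ zeros are called *separators* and have weight $2U$. For $1\le i\le n$, site $i$ has weight $7U+p_i$, where
$$p_i=\alpha(n-i)-\alpha(n-i+1).$$
The sum of the $p_i$ over any interval has absolute value at most $U$. In particular, these weights lie in $[6U,8U]$.

*Claim.* Let $0\le j\le n$. Among the signals with values in $\{-1,0,1\}$ that agree with the data at sites $0$ and $n+1$ and have at most $j+1$ jumps, the least error is

$$2Un+5U(n-j)+\alpha(j)-\alpha(n).\tag{A.3}$$

For the upper bound, use the label $0$ on all entries before site $n-j+1$. From there on, use $\sigma_i$ on site $i$ and on the separator following it. This signal has $j+1$ jumps. Its error is $\sum_{i\le n-j}(7U+p_i)+2Uj$, which equals (A.3).

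For the lower bound, take any such signal, and let $\xi_i$ be its label at site $i$. Let $Z=\{1\le i\le n:\xi_i=0\}$ and $z=|Z|$. Let $u$ be the number of sites $1\le i\le n$ with $\xi_i=-\sigma_i$. Let $r+1$ be the number of maximal runs of consecutive integers in $Z\cup\{0\}$.

Of the $n+1$ pairs of consecutive sites, $z-r$ have two zero labels, $2r+1$ have exactly one, and $n-z-r$ have none. Among the pairs of the last kind, at most $2u$ have equal labels. Let $e$ be the number of pairs of the last kind whose separator is labeled $0$. Each of these $e$ pairs contains two jumps. Counting jumps gives
$$j+1\ge(2r+1)+(n-z-r-2u)+e.$$
Hence $z=n-j+r-2u+e+g$ for some integer $g\ge0$. The error is at least
$$7Uz+\sum_{i\in Z}p_i+12Uu+2U(n-z-r-e)=2Un+5U(n-j)+U(3r+3e+2u+5g)+\sum_{i\in Z}p_i.$$

If $r=e=u=g=0$, then $Z=\{1,\dots,n-j\}$, and this expression equals (A.3). Otherwise, we use $\sum_{i\in Z}p_i\ge-(r+1)U$. The last two terms then sum to at least
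$$U(2r+3e+2u+5g)-U\ge U\ge\alpha(j)-\alpha(n).$$
This proves the claim.

We now concatenate the signals for $\alpha$ and $\beta$, and give each of their four end sites the weight $17Un$. By the claim with $j=0$, there is a signal with three jumps and error at most $16Un$. For $J\ge3$, every minimizer with values in $\{-1,0,1\}$ therefore agrees with the data at the four end sites. It has one jump at the junction and at least one jump within each part.

A budget of $k+3$ jumps thus splits into the junction and budgets $i+1$ and $j+1$ for the two parts, where $i+j=k$ and $i,j\ge0$. For $k\le n$, the claim applies to both parts. It gives (6) with $C=14Un-\alpha(n)-\beta(n)$.

Finally, replace each entry of weight $w$ by $w$ copies of weight one. Any candidate signal can be made constant on each group of copies, using the cheapest label that it takes in that group. This increases neither the error nor the number of jumps. Hence the errors $\epsilon_J$ are unchanged. □

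*Proof of Theorem 9.* Statement (c) implies (b), since the losses in (b) are at most $2N^c$.

Assume (b). Lemma 8 yields the first half of $\alpha\oplus\beta$ from one instance of length $\mathcal O(n)$ with polynomially bounded weights. Reversing both sequences yields the second half. This proves (a).

Assume (a). We evaluate (2) with $V_m=V$, using $K^3$ convolutions per node. All finite table entries are at most $N^{c+1}$. We represent $\infty$ by a larger, polynomially bounded integer, and reset all results exceeding $N^{c+1}$ to that value.

At nodes with $|I|<N^{\theta-1}$, we use the quadratic method. The squared lengths of these nodes sum to $\mathcal O(N\cdot N^{\theta-1})$. At the other nodes, the entries are polynomially bounded in $|I|$, so (a) applies. Since $\theta>1$, we have $\sum_I|I|^\theta=\mathcal O(N^\theta)$. The total time is $\mathcal O(K^3N^\theta)$, which proves (c). □
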